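# A Dimension-Free Central Limit Theorem for Total Variation, Entropy and Differential Privacy

Claude

*Autonomous unpublished manuscript*

## A Notation Table

The privacy analysis of vertical federated learning in [1] replaces an average of $q$ zeroth-order gradient estimates by a Gaussian vector. This step needs a central limit theorem that is accurate on every event, including rare ones, even when the dimension far exceeds $q$.

We prove such a theorem under moment conditions on the log-likelihood ratio of one summand against its Gaussian approximation. The normalized sum is within $O(q^{-1/2})$ of Gaussian in total variation and within $O(q^{-1})$ in relative entropy. It also obeys a Cramér-type relative error bound on all Borel sets. The rates are optimal, no constant depends on the dimension, and no smoothing noise is added.

Table 1: Notation Table

| **Basic:** | |
|---|---|
| $\gamma$, $Z$ | The standard Gaussian law on $\mathbb R^d$, and a vector with this law |
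| $\nu(g)$, $\Vert g\Vert_t$ | The integral $\int g\,d\nu$, and the norm of $L^t(\gamma)$ |
| $\lvert\cdot\rvert$ | Euclidean norm of a vector, Hilbert–Schmidt norm of a tensor |
| $g^{<k}$, $g^{\ge k}$ | The $L^2(\gamma)$ projection of $g$ on polynomials of degree less than $k$, and $g-g^{<k}$ |
| $H_3$ | The Hermite tensor $x_ix_jx_k-\delta_{ij}x_k-\delta_{ik}x_j-\delta_{jk}x_i$ |
| $C,c$ | Positive constants that never depend on $d$ or $q$ |
| **Summands:** | |
| $\mu=f\gamma$, $\kappa=\mathbb EX^{\otimes3}$ | The law of one summand $X$, and its third moment |
| $\Lambda=\log(e+f)$, $M_s=\mathbb E\Lambda(X)^{s/2}$ | The information density and its moments |
| $S_q$, $F_q$ | $q^{-1/2}(X_1+\dots+X_q)$, and its density with respect to $\gamma$ |
| **Distances:** | |
| $\mathrm{TV}$, $D(\cdot)$ | Total variation distance, and relative entropy with respect to $\gamma$ |
| $\rho_\delta(P,Q)$ | The metric $\sup_E\left\lvert\log\frac{P(E)+\delta}{Q(E)+\delta}\right\rvert$, over Borel sets $E$ |

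## B Assumptions

Assumption B.1 is a normalization, since all distances used here are invariant under invertible affine maps.

**Assumption B.1. Standardized Summands:** $X,X_1,X_2,\dots$ are i.i.d. in $\mathbb R^d$, with law $\mu=f\gamma$, mean zero and identity covariance.

Assumptions B.2–B.4 replace the classical moment conditions [10, 21]. For a bounded Lebesgue density in fixed dimension, $M_s$ is finite exactly when $\mathbb E|X|^s$ is. However, $\mathbb E|X|^s\ge d^{s/2}$ for $s\ge2$, whereas $M_s$ can stay bounded as $d\to\infty$.

**Assumption B.2. Third Information Moment:** $M_3<\infty$.

**Assumption B.3. Fourth Information Moment:** $M_4\le L$.

**Assumption B.4. Exponential Information Moment:** $\mathbb Ee^{\alpha\Lambda(X)}\le L$ for some $\alpha\in(0,1]$.

We assume no smoothness, log-concavity or Poincaré inequality. For example, $f$ may be a multiple of the indicator of a Borel set.

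## C Security Analysis

### C.1 Gaussian Approximation of an Averaged Estimator

The following three theorems are the main result. They hold for all $d$ and $q$, and are proved in Section D.

**Theorem C.1. Total Variation.** *Under Assumptions B.1 and B.2, with an absolute constant $C$,*
$$\mathrm{TV}(S_q,\gamma)\le e^{CM_2}\,\frac{M_3}{\sqrt q}.$$

**Theorem C.2. Edgeworth Expansion and Relative Entropy.** *Under Assumptions B.1 and B.3, with $C$ depending only on $L$,*
$$\Big\|F_q-1-\frac{\langle\kappa,H_3\rangle}{6\sqrt q}\Big\|_1\le\frac Cq\qquad\text{and}\qquad D(S_q)\le\frac Cq .$$

**Theorem C.3. Relative Error on All Events.** *Under Assumptions B.1 and B.4, if $2\le\log(1/\delta)\le\sqrt q$, then with $C$ depending only on $\alpha$ and $L$,*
$$\rho_\delta(S_q,\gamma)\le C\,\frac{\log^{3/2}(1/\delta)}{\sqrt q}.\tag{1}$$

### C.2 Differential Privacy Guarantee of Sharing the Average

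**Definition C.4. Differential Privacy.** Two laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all $E$. A mechanism is $(\epsilon,\delta)$-DP if this holds for its output laws on any two neighboring datasets.

Consider a mechanism that releases the average of $q$ independent copies of a data-dependent vector $Y$, with mean $m$ and invertible covariance $\Sigma$. Its *Gaussian surrogate* releases $\mathcal N(m,\Sigma/q)$.

**Corollary C.5. Gaussian Accounting.** *Suppose that $\Sigma^{-1/2}(Y-m)$ satisfies Assumption B.4 with the same $\alpha,L$ on every dataset. Let $2\le\log(1/\delta)\le\sqrt q$, and suppose that the right side $\rho$ of (1) is at most 1. If either the mechanism or its surrogate is $(\epsilon,\delta)$-DP, then the other is*
$$\big(\epsilon+2\rho,\ (1+10e^\epsilon\rho)\,\delta\big)\text{-DP}.\tag{2}$$

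*Proof:* Suppose $\rho_\delta(P,N)\le\rho$, $\rho_\delta(P',N')\le\rho$ and $N(E)\le e^\epsilon N'(E)+\delta$. Then
$$P(E)+\delta\le e^\rho\big(e^\epsilon N'(E)+2\delta\big),\qquad N'(E)\le e^\rho P'(E)+(e^\rho-1)\delta .$$
Hence $P(E)\le e^{\epsilon+2\rho}P'(E)+[1+(e^\rho-1)(e^{\epsilon+\rho}+2)]\delta$, which gives (2). The two pairs of laws play symmetric roles. ■

The next lemma covers estimators that sign a Gaussian direction, or select one of boundedly many, by an arbitrary rule.

**Lemma C.6. Selected Gaussian Directions.** *If the law of $Y$ is at most $L_0\gamma$, then $X=\Sigma^{-1/2}(Y-m)$ satisfies Assumption B.4 with $\alpha,L$ depending only on $L_0$.*

*Proof:* Bessel's inequality gives $|m|^2+\frac12|\mathbb EYY^\top-I|^2\le L_0$, so $|\Sigma-I|$ is bounded. Each unit linear functional of $Y$ has Lebesgue density at most $L_0$. Therefore the eigenvalues $\sigma_i$ of $\Sigma$ are at least $1/(12L_0^2)$.

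Under $\gamma$, the quadratic polynomial $Q=\log\frac{d\gamma}{d\mathcal N(m,\Sigma)}$ has mean and variance
$$\tfrac12\sum_i(\sigma_i^{-1}-1+\log\sigma_i)+\tfrac12m^\top\Sigma^{-1}m,\qquad \tfrac12|\Sigma^{-1}-I|^2+|\Sigma^{-1}m|^2 .$$
Both are bounded in terms of $L_0$, because each term of the sum is $O((\sigma_i-1)^2)$. By Lemma D.1(b), $\gamma(e^{\alpha|Q|})\le2$ for some $\alpha=\alpha(L_0)\le1$. Since $f(X)\le L_0e^{Q(Y)}$, we get $\mathbb Ee^{\alpha\Lambda(X)}\le2L_0(e+L_0)$. ■

We apply this at the cut layer of [1]. The server holds embeddings $h_1,\dots,h_B\in\mathbb R^{d_h}$, with $B$ odd, and Borel losses $\ell_i=\ell(\cdot\,;y_i)$. It draws a secret standard Gaussian vector $u=(u_1,\dots,u_B)$. For a fixed radius $a>0$ it sets
$$b_i=\operatorname{sign}\big(\ell_i(h_i+au_i)-\ell_i(h_i-au_i)\big),\qquad Y=\operatorname{sign}(b_1+\dots+b_B)\,u .$$
A tie in $b_i$ is broken by the sign of the first coordinate of $u_i$. The server releases the average $\bar Y$ of $q$ independent copies of $Y$.

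Put $v_i=\mathbb E[b_iu_i]$ and $\iota=2^{1-B}\binom{B-1}{(B-1)/2}\asymp B^{-1/2}$. If $\ell_i$ is differentiable at $h_i$ with nonzero gradient, then $v_i$ tends to $\sqrt{2/\pi}$ times the normalized gradient as $a\to0$.

**Corollary C.7. Label Privacy at the Cut Layer.** *The block $\bar Y_i/\iota$ is unbiased for $v_i$, with covariance at most $I/(q\iota^2)$. Let $\Delta=\sqrt{8q/\pi}\,\iota(1+\iota^2)$. Suppose that $\mathcal N(0,1)$ and $\mathcal N(\Delta,1)$ are $(\epsilon,\delta)$-indistinguishable, with $r=\log(1/\delta)\in[2,\sqrt q]$. Then, for every loss and every $d_h$, the release satisfies (2) under a change of one label, provided that*
$$\rho:=C\big(r^{3/2}q^{-1/2}+rB^{-1/2}\big)\le1 .$$
*Here $C$ is absolute.*

The vectors $v_i$ have sensitivity $\sqrt{8/\pi}$. So the guarantee asymptotically equals that of the Gaussian mechanism with covariance $I/(q\iota^2)$, including the leading constant.

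*Proof:* Since $Y=\pm u$, its law is at most $2\gamma$ and $\Sigma=I-mm^\top$. Both $|m|$ and $|v_i|$ are at most $\sqrt{2/\pi}$.

Each $b_i$ is odd in $u_i$, so the $b_i$ are independent fair signs. The conditional mean of their majority given $u_i$ is $\iota b_i$. Hence $m_i=\iota v_i$, which proves the first claim.

A label change alters one block of $m$, by a vector $z=m'-m$ with $|z|\le\sqrt{8/\pi}\,\iota$. Thus
$$q\,z^\top\Sigma^{-1}z=q|z|^2+q\frac{\langle m,z\rangle^2}{1-|m|^2}\le q|z|^2(1+2\iota^2)\le\Delta^2 .$$
So $\mathcal N(m,\Sigma/q)$ and $\mathcal N(m',\Sigma/q)$ are $(\epsilon,\delta)$-indistinguishable.

Next let $N_s=\mathcal N(m',((1-s)\Sigma+s\Sigma')/q)$. The $s$-derivative of its log-density is a quadratic polynomial with $L^2(N_s)$ norm at most $C|\Sigma-\Sigma'|\le C\iota$. Hölder's inequality and Lemma D.1(b,e) give $|\partial_sN_s(E)|\le Cr\iota\,(N_s(E)+\delta)$. Hence $\rho_\delta(N_0,N_1)\le Cr\iota$. Combine this with Lemma C.6, Theorem C.3 and the calculation in Corollary C.5. ■

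The corollary concerns one release at a fixed server model. It requires secret directions, so it does not cover protocols that share them through a seed.

For the unquantized estimator analyzed in [1, Lemma C.2], Gaussian accounting fails even with secret directions.

**Proposition C.8. Failure for the Unquantized Estimator.** *Fix $q$ and distinct unit vectors $v,v'\in\mathbb R^2\subset\mathbb R^d$. Let $Y=\langle v,u\rangle u$ and $Y'=\langle v',u\rangle u$, with $u\sim\gamma$. The total variation distance between the two surrogates does not depend on $d$, and tends to 0 as $v'\to v$. The distance between the two actual averages tends to 1 as $d\to\infty$.*

*Proof:* The surrogates are $\mathcal N(v,(I+vv^\top)/q)$ and its analogue for $v'$. They differ only on $\mathbb R^2$.

Given the first two coordinates of all directions, the remaining part $\bar Y_\perp$ of the average is $\mathcal N(0,\langle\bar Y,v\rangle I/q)$. Hence $q|\bar Y_\perp|^2/(d-2)-\langle\bar Y,v\rangle\to0$ in probability. Under the other hypothesis the same holds with $v'$. In both cases $\langle\bar Y,v-v'\rangle$ is almost surely nonzero, with a law independent of $d$. Choosing the closer of the two inner products is therefore a test with vanishing error. ■

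### C.3 Comparison with the State of the Art

**Privacy from zeroth-order randomness.** Gratton et al. [16] and the authors of [1] argue through the central limit theorem. Wang and Tang [24] point out that the guarantee of [16] omits the approximation error. They instead analyze one ball-uniform direction, for nondegenerate, nearby gradients. Gupta et al. [17] prove that zero-preserving estimators are not private. PACZero [15] uses sign quantization under a different privacy notion. Corollary C.5 gives a general condition under which the central limit argument is valid, together with its error.

**Fixed dimension.** Convergence in total variation and in entropy is due to Prokhorov [23] and Barron [5]. On the line, Bobkov, Chistyakov and Götze [10] proved the rates $q^{-1/2}$ and $q^{-1}$, under finite entropy and a third or fourth moment respectively. Theorems C.1 and C.2 are dimension-free counterparts of those results, with a somewhat stronger hypothesis when the density is unbounded. Expansions in each fixed dimension appear in [4, 9].

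**Growing dimension.** Bentkus [6] treats convex sets, with error of order $d^{1/4}\mathbb E|X|^3/\sqrt q$. The entropic rates of [2, 3, 12, 14, 18] rely on a Poincaré inequality or on log-concavity. Both can fail for the laws in Lemma C.6.

**Infinite dimension.** Prokhorov's theorem fails in Hilbert space [8]. The closest results to ours are those of Lanconelli and Stan [20] and Lanconelli [19]. They obtain dimension-independent total variation bounds for $f\in L^2(\gamma)$, after a fixed proportion of independent Gaussian noise has been mixed in. We remove that noise, weaken $L^2$ to $L\log^{3/2}L$, and add the entropy and relative error bounds.

**Borrowed techniques.** We use Lindeberg's replacement method and a second-difference identity in the style of Bergström [7]. Lemma D.3 adapts the splitting and integration by parts of Bally and Caramellino [4].

## D Convergence Analysis

### D.1 Replacement Framework

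Let $P_j=\gamma^{*j}*\mu^{*(q-j)}$. Thus $P_0$ is the law of $\sqrt qS_q$ and $P_q$ is the law of $\sqrt qZ$. For Borel $G:\mathbb R^d\to[0,1]$ and $0\le j<q$, put
$$g_j(x)=\mathbb EG(x+W_j),\qquad W_j\sim\gamma^{*j}*\mu^{*(q-1-j)} .$$
Then $P_j(G)=\mu(g_j)$ and $P_{j+1}(G)=\gamma(g_j)$. Since $\mu$ and $\gamma$ agree on quadratic polynomials,
$$P_j(G)-P_{j+1}(G)=\mu(g_j^{\ge1})=\mu(g_j^{\ge3}).\tag{3}$$

A Taylor expansion of $g_j$ would cost $\mathbb E|X|^3\ge d^{3/2}$. We bound the Hermite remainder in (3) instead. It is controlled by Hilbert–Schmidt norms of derivatives, and these can be bounded by smoothing along one line at a time.

Set $K=e^{2M_2}$. Call a law *regular* if it dominates a measure that has mass at least $1/2$ and is at most $K\gamma$. The law $\gamma$ is regular. So is $\mu$, because $\mu(\Lambda\le2M_2)\ge1/2$. Below, $A$ denotes constants bounded by an absolute power of $K$.

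### D.2 Lemmas

**Lemma D.1. Standard Facts.** *Let $t\ge2$.*

(a) *If $\psi$ is $\lambda$-Lipschitz, then $\|e^{\psi-\gamma(\psi)}\|_t\le e^{t\lambda^2/2}$ and $\|\psi-\gamma(\psi)\|_t\le C\lambda\sqrt t$.*

(b) *A polynomial $R$ of degree at most $k$ satisfies $\|R\|_t\le t^{k/2}\|R\|_2$.*

(c) *A smooth tensor-valued function $\Psi$ with polynomially bounded derivative satisfies $\big\||\Psi-\gamma(\Psi)|\big\|_t\le\frac\pi2\sqrt t\,\big\||\nabla\Psi|\big\|_t$.*

(d) *For independent $Y_i$ and $S=q^{-1/2}\sum_{i\le q}Y_i$, we have $D(S)\le\frac1q\sum_iD(Y_i)+\frac12|\mathbb ES|^2$. Also $|\mathbb EY_i|^2\le2D(Y_i)$.*

(e) *For $x\ge0$, $x^{1-1/t}\le e(x+e^{-t})$.*

Parts (a) and (b) are Gaussian concentration and hypercontractivity [11]. Part (c) is the Maurey–Pisier inequality [22]. The first bound in (d) is the Shannon–Stam inequality [13] written relative to $\gamma$, and the second follows by testing against linear functions. For (e), consider $x\ge e^{-t}$ and $x<e^{-t}$ separately.

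**Lemma D.2. Change of Measure.** *For integers $l\ge1$, let $E_l=\{l\le\Lambda<l+1\}$ and $p_l=\mu(E_l)+e^{-l}$. Every Borel function $R$ satisfies*
$$\int_{E_l}|R|\,d\mu\le e^2p_l\|R\|_{l+1}.$$
*Moreover, $\sum_lp_l(l+1)^{s/2}\le CM_s$ for $1\le s\le4$, and $|\kappa|\le CM_3$.*

*Proof:* Let $t=l+1$. On $E_l$ we have $f\le e^t$, so $\|f1_{E_l}\|_{t/(t-1)}\le e\,\mu(E_l)^{1-1/t}$. Apply Hölder's inequality and Lemma D.1(e). The bound on the sum follows from $\Lambda\ge1$.

Applying these bounds and Lemma D.1(b) to cubic polynomials shows that $\kappa$ exists when $M_3<\infty$. For $R=\langle\kappa,H_3\rangle$ they give $|\kappa|^2=\mu(R)\le CM_3\|R\|_2=C\sqrt6\,M_3|\kappa|$. ■

**Lemma D.3. Smoothing Along One Line.** *Let $W$ be a sum of $n\ge A$ independent regular vectors, and let $\theta$ be a unit vector. One can construct $W$ together with random variables $\zeta,\eta$ such that*
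$$\mathbb E\,\partial_\theta G(W)=\mathbb E[\zeta\,G(W)]+\mathbb E[\eta\,\partial_\theta G(W)]\tag{4}$$
*for all bounded $C^1$ functions $G$ with bounded gradient. For $2\le r\le5\sqrt n$, they satisfy*
$$\|\zeta\|_{L^r}\le A\sqrt{r/n},\qquad\|\eta\|_{L^r}\le A/n .$$

*Proof:* **Step 1: bounded conditional densities.** Write $x=s\theta+y$ with $y\perp\theta$, and put $R=\sqrt{8K}$. A regular law dominates a measure $\varphi\gamma$ of mass at least $1/2$, with $\varphi\le K$.

Delete the region $|s|>R$. Then delete each line $y$ on which the remaining Gaussian integral of $\varphi(\cdot,y)$ is below $1/8$. Each deletion loses mass at most $1/8$.

Hence each summand is, with probability $1/4$, drawn from a *good* law. Under a good law, the conditional density of $s$ given $y$ is supported in $[-R,R]$ and is at most $8K=R^2$.

**Step 2: a Fourier bound.** Let $\phi$ be such a density, let $\omega\ne0$, and put $b=1/(12R^3)$. For any phase $\vartheta$, consider the set
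$$\{s\in[-R,R]:\ \operatorname{dist}(\omega s-\vartheta,2\pi\mathbb Z)\le b\min(|\omega|,1)\}.$$
It is covered by at most $R|\omega|+2$ intervals of length $2b\min(1,1/|\omega|)$. Its $\phi$-mass is therefore at most $6bR^3=1/2$. Outside it, $1-\cos(\omega s-\vartheta)\ge2\pi^{-2}b^2\min(\omega^2,1)$. Hence
$$|\hat\phi(\omega)|\le e^{-a\min(\omega^2,1)},\qquad a=b^2/\pi^2 .$$

**Step 3: a uniform component.** Let $\Phi$ be a convolution of $k\ge3$ such densities. For $|h|\le1$, Fourier inversion and Plancherel's identity for two of the factors give
$$|\Phi(s+h)-\Phi(s)|\le\frac1{2\pi}\int\min(2,|\omega|)\prod_i|\hat\phi_i(\omega)|\,d\omega\le\frac1{ak}+2R^2e^{-a(k-2)} .$$
Choose $k\le A$ so that this is at most $1/(16R\sqrt k)$.

By Chebyshev's inequality, $\max\Phi\ge1/(8R\sqrt k)$. Thus $\Phi\ge1/(16R\sqrt k)$ on an interval of length 2. The function $\Phi_-(s)=\min_{0\le h\le1}\Phi(s+h)$ then has integral at least $1/(16R\sqrt k)$, and $\Phi\ge\Phi_-*1_{[0,1]}$.

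Among $8k$ summands, at least $k$ are good with probability at least $1/2$. Condition on which summands are good, on the $y$-components of the first $k$ good ones, and on the remaining summands. The previous paragraph shows that the block sum has the law of $V+I\xi\theta$. Here $I$ is Bernoulli with mean $\beta=1/(32R\sqrt k)$, and $\xi$ is uniform on $[0,1]$ and independent of $(V,I)$.

**Step 4: integration by parts.** Using $N=\lfloor n/(8k)\rfloor$ independent blocks, write
$$W=V+\theta\sum_{i\le N}I_i\xi_i ,$$
where the $\xi_i$ are independent of $(V,I_1,\dots,I_N)$. Define
$$w_i=I_i\xi_i(1-\xi_i),\qquad w_i'=I_i(1-2\xi_i),\qquad\eta=\Big(1+\sum_iw_i\Big)^{-1}.$$
Then $(1-\eta)\partial_\theta G(W)=\sum_i\eta w_i\,\partial_{\xi_i}[G(W)]$. Since $w_i$ vanishes at both endpoints, integration by parts gives (4) with
$$\zeta=-\eta\sum_iw_i'+\eta^2\sum_iw_iw_i',\qquad|\zeta|\le\eta\Big(1+\Big|\sum_iw_i'\Big|\Big).$$

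The $w_i'$ are independent, centered and bounded by 1. So their sum has $L^{2r}$ norm at most $C\sqrt{rN}$. Also $\mathbb Ew_i=\beta/6$, so Chernoff's bound gives $\mathbb P(\sum w_i\le\beta N/12)\le e^{-\beta N/48}$. Therefore
$$\|\eta\|_{L^{2r}}\le\frac{12}{\beta N}+e^{-\beta N/(96r)}\le\frac An .$$
The Cauchy–Schwarz inequality now bounds $\zeta$. ■

**Lemma D.4. Hermite Remainders.** *There is $A_0\le e^{CM_2}$ with the following property. Let $W$ be a sum of $n\ge4A_0^4$ independent regular vectors, and let $2\le r\le2\sqrt n$. For Borel $G:\mathbb R^d\to[0,1]$, put*
$$g(x)=\mathbb EG(x+W),\qquad\bar g=g+e^{-r},\qquad\lambda=A_0\sqrt{r/n}\le1 .$$
*Then for all $t\ge2$,*
$$\|\bar g\|_{2t}\le\min\{2,\ e^{1+t\lambda^2}\gamma(\bar g)\},\tag{5}$$
*and for $k=1$,*
$$\|g^{\ge k}\|_t\le C(\lambda\sqrt t)^k\,\|\bar g\|_{2t}.\tag{6}$$
*If one summand has law $\gamma$, then (6) holds for $1\le k\le4$, and for these $k$,*
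$$|\nabla^kg(x)|\le e\lambda^k\,\bar g(x)\quad\text{for all }x.\tag{7}$$

*Proof:* **Arbitrary regular summands.** Integrating (4) along a segment gives, for $0\le h\le1$,
$$g(x+h\theta)-g(x)=\int_0^h\mathbb E[\zeta G(x+s\theta+W)]\,ds+\mathbb E\big[\eta\big(G(x+h\theta+W)-G(x+W)\big)\big].$$
Both sides integrate $G$ against finite signed measures, so the identity extends to Borel $G$.

By Lemma D.1(e), the $L^{r/(r-1)}$ norm of $G(x+W)$ is at most $e\bar g(x)$. Apply Hölder's inequality and take $A_0$ large. Then the oscillation of $\bar g$ on any unit segment is at most $\lambda/2$ times its supremum there. Chaining segments gives
$$|\log\bar g(x)-\log\bar g(y)|\le\lambda(1+|x-y|).$$

Thus $\psi(x)=\inf_y\{\log\bar g(y)+\lambda|x-y|\}$ is $\lambda$-Lipschitz and satisfies $\psi\le\log\bar g\le\psi+\lambda$. Lemma D.1(a) and Jensen's inequality give (5). For independent $Z,Z'$,
$$\|g^{\ge1}\|_t\le\|\bar g(Z)-\bar g(Z')\|_{L^t}\overset{1)}{\le}2\|\bar g\|_{2t}\,\|\log\bar g(Z)-\log\bar g(Z')\|_{L^{2t}}\overset{2)}{\le}C\lambda\sqrt t\,\|\bar g\|_{2t},$$
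where 1) uses $|x-y|\le(x+y)|\log x-\log y|$ and Cauchy–Schwarz, and 2) uses Lemma D.1(a) for $\psi$.

**One Gaussian summand.** Write $W=W_1+\dots+W_k$ with independent terms. Each $W_i$ is $Z_i/\sqrt k$ plus at least $n/5$ of the other summands. Let $\sigma_i=\sqrt k\,\mathbb E[Z_i\mid W_i]$. Gaussian integration by parts gives
$$\nabla^kg(x)=\mathbb E[G(x+W)\,\sigma_1\otimes\dots\otimes\sigma_k].\tag{8}$$

Fix a unit vector $\theta$. Apply (4) to the other summands of $W_i$, conditionally on $Z_i$, and integrate its last term by parts in $Z_i$. For every smooth compactly supported $\chi$ this gives
$$\mathbb E[\langle\theta,\sigma_i\rangle\chi(W_i)]=\mathbb E\,\partial_\theta\chi(W_i)=\mathbb E\big[(\zeta+\sqrt k\,\eta\langle\theta,Z_i\rangle)\chi(W_i)\big].$$
So $\langle\theta,\sigma_i\rangle$ is a conditional expectation of $\zeta+\sqrt k\,\eta\langle\theta,Z_i\rangle$. For large $A_0$ it follows that
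$$\|\langle\theta,\sigma_i\rangle\|_{L^r}\le\lambda\quad\text{for every unit }\theta .$$
The construction of $\zeta,\eta$ depends on $\theta$, but the law of the vector $\sigma_i$ does not.

This bound tensorizes with no loss in the dimension. Let $T$ be a $k$-tensor with slices $T_a$, and put $z_a=\langle T_a,\sigma_2\otimes\dots\otimes\sigma_k\rangle$. Then
$$\|\langle T,\sigma_1\otimes\dots\otimes\sigma_k\rangle\|_{L^r}\overset{1)}{\le}\lambda\Big\|\Big(\sum_az_a^2\Big)^{1/2}\Big\|_{L^r}\overset{2)}{\le}\lambda\Big(\sum_a\|z_a\|_{L^r}^2\Big)^{1/2}\overset{3)}{\le}\lambda^k|T|,$$
where 1) conditions on $\sigma_2,\dots,\sigma_k$, 2) is Minkowski's inequality in $L^{r/2}$, and 3) is induction on the number of factors.

Pairing (8) with $T$ and using Hölder's inequality proves (7). Finally, $\gamma(\nabla^jg^{\ge k})=0$ for $j<k$, and $\nabla^kg^{\ge k}=\nabla^kg$. Applying Lemma D.1(c) $k$ times, followed by (7), proves (6). ■

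In the rest of Section D we may assume that $q$ exceeds a threshold depending on the stated parameters. Smaller $q$ is covered by enlarging the constants, using $|\kappa|\le CM_3$ and $D(S_q)\le M_2$. For Theorem C.1 the threshold is $4A_0^4+1\le e^{CM_2}$.

### D.3 Bound the Total Variation

Apply Lemma D.4 to $g_j$, with $n=q-1$, $r=2$ and $\|\bar g_j\|_{2t}\le2$. For $j\ge1$, the sum $W_j$ contains a Gaussian summand, so
$$|P_j(G)-P_{j+1}(G)|\overset{1)}{\le}e^2\sum_lp_l\|g_j^{\ge3}\|_{l+1}\overset{2)}{\le}C\lambda^3M_3,\tag{9}$$
where 1) uses (3) and Lemma D.2, and 2) uses (6). For $j=0$, the same argument with $k=1$ gives
$$|P_0(G)-P_1(G)|\le C\lambda M_1.\tag{10}$$
Summing, for every $j$ we have
$$\mathrm{TV}(P_j,P_q)\le C(\lambda+q\lambda^3)M_3\le e^{CM_2}M_3/\sqrt q.\tag{11}$$
The case $j=0$ is Theorem C.1. ■

### D.4 Bound the Relative Error

Here constants depend on $\alpha$ and $L$. Assumption B.4 gives $M_2\le\alpha^{-1}\log L$ and $p_l\le(L+1)e^{-\alpha l}$.

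Take $G=1_E$ and $r=\log(1/\delta)$. Then $\gamma(\bar g_j)=P_{j+1}(E)+\delta$. Since $r\le\sqrt q$, we have $\lambda^2\le\alpha/2$ for large $q$. Hence
$$\sum_lp_l(l+1)^{3/2}e^{(l+1)\lambda^2}\le C .$$
Repeat (9) and (10) with the second bound in (5). This gives
$$\Big|\frac{P_j(E)+\delta}{P_{j+1}(E)+\delta}-1\Big|\le\begin{cases}C\lambda,&j=0,\\ C\lambda^3,&j\ge1.\end{cases}$$
Both bounds are below $1/2$ for large $q$. Taking logarithms and summing yields
$$\rho_\delta(P_0,P_q)\le C(\lambda+q\lambda^3)\le Cr^{3/2}/\sqrt q .$$
This proves Theorem C.3. ■

### D.5 Extract the Edgeworth Term

In this subsection and the next, constants depend on $L$. It suffices to test against smooth $G:\mathbb R^d\to[0,1]$ with bounded derivatives. Put $\mathcal L=\frac16\langle\kappa,\nabla^3\rangle$.

The cubic Hermite component of $g_j$ is $\frac16\langle\gamma(\nabla^3g_j),H_3\rangle$. Its integral against $\mu$ is $P_{j+1}(\mathcal LG)$. So Lemma D.2 and (6), with $k=4$ and $r=2$, give
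$$P_j(G)-P_{j+1}(G)=P_{j+1}(\mathcal LG)+O(q^{-2}),\qquad j\ge1.\tag{12}$$

Split $P_{j+1}=P'*P''$ into groups of $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ summands, with a Gaussian summand in $P''$. Let $N',N''$ be the corresponding fully Gaussian laws. Then
$$P_{j+1}-P_q=(P'-N')*P''+N'*(P''-N'').$$
Each difference has total variation $O(q^{-1/2})$, by (11) applied to that group. By (7), averaging translates of $\mathcal LG$ over $P''$ or $N'$ gives a function bounded by $C|\kappa|q^{-3/2}$. Therefore
$$P_{j+1}(\mathcal LG)=P_q(\mathcal LG)+O(q^{-2}),\qquad P_q(\mathcal LG)=O(q^{-3/2}).\tag{13}$$

For the step $j=0$, write $q-2=n_1+n_2$ with $|n_1-n_2|\le1$. Then
$$(P_0-P_1)-(P_1-P_2)=\big[(\mu-\gamma)*\mu^{*n_1}\big]*\big[(\mu-\gamma)*\mu^{*n_2}\big].$$
By (10), each factor has total variation norm $O(q^{-1/2})$. Together with (9), this gives $P_0(G)-P_1(G)=O(1/q)$.

Summing (12) and using (13), we obtain
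$$P_0(G)-P_q(G)=q\,P_q(\mathcal LG)+O(1/q)=\frac{\mathbb E\big[G(\sqrt qZ)\langle\kappa,H_3(Z)\rangle\big]}{6\sqrt q}+O(1/q).$$
The error is uniform in $G$, which proves the first part of Theorem C.2.

The function $\Theta(x)=\min(|x|,x^2)$ is 2-Lipschitz, and $\|\langle\kappa,H_3\rangle\|_2\le C$. Hence the expansion implies
$$\gamma\big(\Theta(F_q-1)\big)\le C/q.\tag{14}$$

### D.6 Bound the Relative Entropy

It remains to control the region where the density is large. Set
$$r=3\log q,\qquad\tau=\lfloor(q-1)/(12A_0^2)\rfloor .$$
Then $cq\le\tau\le q$ and $e^{\tau\lambda^2}\le q^{1/4}$.

Let $p=\mu(\Lambda\ge\tau)\le C/q^2$. Let $\tilde\mu$ and $\mu'$ be $\mu$ conditioned on $\Lambda<\tau$ and on $\Lambda\ge\tau$ respectively. The law $\tilde\mu$ is regular, since $\tau>2M_2$. Define $\tilde P_j,\tilde S,\tilde F$ from $\tilde\mu$ as $P_j,S_q,F_q$ were defined from $\mu$.

**Rare events for the truncated sum.** Take $G=1_E$, and let $g$ be the function $g_j$ formed with $\tilde\mu$. For $j\ge1$,
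$$\begin{aligned}(1-p)\tilde P_j(E)&\overset{1)}{=}\gamma(g)-\int_{\Lambda\ge\tau}g^{<3}d\mu+\int_{\Lambda<\tau}g^{\ge3}d\mu\\&\overset{2)}{\le}\gamma(g)+C\gamma(\bar g)\Big[\sum_{l\ge\tau}p_l(l+1)+\lambda^3q^{1/4}\sum_{l<\tau}p_l(l+1)^{3/2}\Big]\\&\overset{3)}{\le}\gamma(g)+\frac Cq\gamma(\bar g).\end{aligned}$$
Here 1) uses $\mu(g^{<3})=\gamma(g)$. Step 2) uses Lemma D.2, (5), (6) and $\|g^{<3}\|_t\le t\|g\|_2\le Ct\gamma(\bar g)$. Step 3) uses $\sum_{l\ge\tau}p_l(l+1)\le CM_4/\tau$ and $\lambda^3q^{1/4}\le C/q$.

Each of these replacements therefore gives
$$\tilde P_j(E)+q^{-3}\le(1+C/q)\big(\tilde P_{j+1}(E)+q^{-3}\big).$$
For $j=0$, inequality (6) with $k=1$ gives the same bound with factor $1+C\lambda q^{1/4}\le C$. Multiplying the factors, we find $C_1\ge1$ such that
$$\mathbb P(\tilde S\in E)\le C_1\big(\gamma(E)+q^{-3}\big)\quad\text{for all }E.\tag{15}$$

**Entropy of the truncated sum.** Take $E=\{\tilde F>2C_1\}$. Then $\gamma(E)\le\mathbb P(\tilde S\in E)/(2C_1)$, so (15) gives $\mathbb P(\tilde S\in E)\le2C_1q^{-3}$.

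Since $\tilde\mu\le2e^\tau\gamma$, we have $\log\tilde F\le2q^2$ almost everywhere. Outside $E$,
$$\tilde F\log\tilde F-\tilde F+1\le(\tilde F-1)^2\le2C_1\Theta(\tilde F-1).$$
Also $\|\tilde F-F_q\|_1\le2qp\le C/q$. By (14),
$$D(\tilde S)\le2C_1\gamma\big(\Theta(\tilde F-1)\big)+2q^2\,\mathbb P(\tilde S\in E)\le C/q.\tag{16}$$

**Removing the truncation.** If $p=0$ we are done. Otherwise, $D(\tilde\mu)\le2M_2+1$ and
$$pD(\mu')\le M_4/\tau+p\log(1/p)\le M_4/\tau+\sqrt p\le C/q .$$

Let $J\sim\mathrm{Bin}(q,p)$ count the summands with $\Lambda\ge\tau$, and let $m'$ be the mean of $\mu'$. Since $\mu$ is centered,
$$\mathbb E[S_q\mid J]=\frac{(J-qp)\,m'}{(1-p)\sqrt q},\qquad\mathbb E\big|\mathbb E[S_q\mid J]\big|^2=\frac{p|m'|^2}{1-p}\le4pD(\mu').$$

Now use convexity of $D$ over the values of $J$. Apply (16) when $J=0$ and Lemma D.1(d) when $J\ge1$. This gives
$$D(S_q)\le D(\tilde S)+qp\,D(\tilde\mu)+pD(\mu')+2pD(\mu')\le C/q .$$
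This proves the second part of Theorem C.2. ■

## E Sharpness and Extra Examples

### E.1 The Rates

If $\kappa\ne0$, the Edgeworth expansion shows that $\mathrm{TV}(S_q,\gamma)$ has exact order $q^{-1/2}$. Pinsker's inequality then shows that $D(S_q)$ has exact order $q^{-1}$. By Cramér's theorem [21], the factor $\log^{3/2}(1/\delta)$ in (1) is already needed for half-lines.

### E.2 The Moment Exponents

Let $d=1$, $2<s<4$ and $R=10\sqrt{q\log q}$, with $q$ large. Take $X=\sqrt{1-R^{2-s}}\,Z+U$. Here $U$ is independent of $Z$, equals each of $\pm R$ with probability $R^{-s}/2$, and is zero otherwise.

The Lebesgue density of $X$ is at most 1, so $\Lambda(x)\le2+x^2/2$ and $M_s\le C$. The event $E=\{|x|\ge10\sqrt{\log q}\}$ has $\gamma(E)\le2q^{-50}$. Considering exactly one jump gives $\mathbb P(S_q\in E)\ge qR^{-s}/4$.

Relative entropy dominates squared Hellinger distance. Hence both $\mathrm{TV}(S_q,\gamma)$ and $D(S_q)$ are at least
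$$c\,q^{1-s/2}(\log q)^{-s/2}.$$
So no bound on $M_s$ with $s<3$ gives the rate of Theorem C.1. No bound with $s<4$ gives the entropy rate of Theorem C.2.

### E.3 The Exponential Factor

Let $X=\sqrt{1-\sigma^2}\,U+\sigma Z$, where $U$ is an independent fair sign and $\sigma$ is small. Then $M_s\le C\log^{s/2}(1/\sigma)$ for $s=2,3$.

For $q=\lfloor c/\sigma^2\rfloor$, the unnormalized sum lies within $0.1$ of $\sqrt{1-\sigma^2}\,(q+2\mathbb Z)$ with probability at least $0.9$. For $\sqrt qZ$ this probability is at most $0.2$. The prefactor in Theorem C.1 must therefore grow exponentially in $M_2$.

### E.4 Infinite Dimension

Let $\gamma$ be the product Gaussian measure on $\mathbb R^{\mathbb N}$. Let $X\sim f\gamma$ have centered, uncorrelated coordinates of unit variance.

The functions $x\log^s(e+x)$ for $s\ge1$, and $x(e+x)^\alpha$, are convex. By Jensen's inequality, projection onto the first $d$ coordinates preserves Assumptions B.2–B.4 and does not increase $M_2$ or $M_3$. Each of $\mathrm{TV}$, $D$ and $\rho_\delta$ is the supremum of its values on these projections. The three distance bounds therefore hold unchanged for $d=\infty$, and in particular on Wiener space.
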